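# An Exponential Lower Bound for Subgame Perfect Pricing of Game Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Hamadène and Zhang priced a game option through a Nash equilibrium of a nonzero-sum Dynkin game. We show that the price becomes exponentially hard to compute if the equilibrium must be subgame perfect, even approximately. The payoffs are $[0,1]$-valued functionals of one Brownian motion, Lipschitz in the path and $\frac12$-Hölder in time, with maturity $T\ge4$. The utilities are strictly increasing and concave, and not both affine on the range of payments. For small $\varepsilon$, a randomized algorithm which finds within $\varepsilon$ the price of some subgame perfect $\varepsilon$-equilibrium needs $\exp(cT/\varepsilon^2)$ payoff evaluations in the worst case. The exponent is sharp up to a factor $\log^2(T/\varepsilon)$. For Nash equilibria, or for risk-neutral players, a number of evaluations polynomial in $T$ suffices at each fixed $\varepsilon$. For exponential utilities with small risk aversion $\gamma$, the transition occurs at $\varepsilon$ of order $\gamma$.*

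**AMS Classification subjects:** 91A15; 91A55; 60G40; 91G20; 68Q17.

**Keywords:** Nonzero-sum Dynkin game; Game option; Subgame perfect equilibrium; Risk aversion; Query complexity.

## 1. Introduction

In a Dynkin game each of two players chooses a stopping time, and the earlier one ends the game. The main financial example is the game option of Kifer [8]. The buyer may exercise at a time $\sigma$ and receive $L_\sigma$. The seller may cancel at a time $\tau$ and pay the larger amount $U_\tau$. If neither acts, an amount $\xi$ is paid at the maturity $T$. When the players evaluate the payment by utility functions, the game is in general not zero-sum.

Kühn [10] treated exponential utilities and discrete exercise dates by backward induction; see also [7]. Hamadène and Zhang [5] proved that a Nash equilibrium point (NEP for short) exists in continuous time, for general utilities and non-Markovian payoffs. They take its certainty equivalents as the prices of the seller and of the buyer.

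Their construction gives up one feature of backward induction. As Décamps, Gensbittel and Mariotti [4] point out, it may rest on a threat which a player would not wish to carry out, so it need not be subgame perfect in the sense of Riedel and Steg [14]. This matters for pricing, since different threats support different prices. For games driven by a time-homogeneous linear diffusion, perfect equilibria in randomized strategies are obtained in [3, 4].

On the computational side, Kifer [9] approximated zero-sum game options with Lipschitz path-dependent payoffs on binomial trees. These trees have exponential size, but for optimal stopping one need not explore them. Indeed, Chen and Goldberg [2] compute the value to any fixed accuracy at a cost polynomial in the number of dates. The closest negative result known to us is by Braverman and Pasricha [1]. They show that pricing compound options is PSPACE-hard, and that in an oracle model its cost grows exponentially with the number of layers.

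Our objective is to determine what it costs to make the equilibrium of [5] subgame perfect. We work with bounded, regular, path-dependent payoffs of one Brownian motion and strictly increasing concave utilities. We allow an error $\varepsilon$ both in the equilibrium conditions and in the price. If at least one player is not risk-neutral on the range of payments, then for small $\varepsilon$ and $T\ge4$ the worst-case number of payoff evaluations lies between
$$\exp\big(cT\varepsilon^{-2}\big)\qquad\text{and}\qquad\exp\big(CT\varepsilon^{-2}\log^2(T/\varepsilon)\big).$$
The lower bound is the main result. It holds although the algorithm and the players may randomize, and the algorithm may choose whichever equilibrium it likes. The upper bound is the cost of backward induction on a full tree, which is therefore nearly optimal. Unlike in [1], there is a single contract, stopped once, and the difficulty disappears when the players are risk-neutral. We know of no earlier lower bound of this kind for Dynkin games.

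The idea is as follows. Risk aversion separates the two players' valuations of the continuing contract. We make this gap as wide as the interval $[L,U]$. A small common shift of the valuations then decides which player must stop, and the stop moves both valuations to the corresponding end of $[L,U]$. Thus an exercise period amplifies a signal, and about $T/\varepsilon^2$ such periods evaluate a tree of majority votes.

Section 2 contains the model and the statements. In Section 3 we construct the hard claims and prove the lower bound. In Section 4 we prove the upper bound and, for comparison, a polynomial bound for Nash equilibria. In Section 5 we apply the construction to exponential utilities.

## 2. Formulation of the problem

Let $T\ge4$. Let $B$ be the canonical Brownian motion on the space of continuous paths on $[0,T]$ starting at $0$, with augmented filtration $(\mathcal F_t)$. We write $E_t=E[\,\cdot\,|\mathcal F_t]$ and $\|\omega\|_t=\sup_{r\le t}|\omega_r|$, and denote by $\mathcal T_t$ the set of stopping times with values in $[t,T]$.

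A *claim* is a triple $(L,U,\xi)$. The seller pays to the buyer
$$\Gamma(\tau,\sigma)=L_\sigma1_{\{\sigma\le\tau,\ \sigma<T\}}+U_\tau1_{\{\tau<\sigma\}}+\xi1_{\{\tau=\sigma=T\}}.$$
Their utilities are $\varphi_1$ and $\varphi_2$ respectively. Put $\psi_1(x)=-\varphi_1(-x)$ and $\psi_2=\varphi_2$. The seller minimizes $E\psi_1(\Gamma)$ and the buyer maximizes $E\psi_2(\Gamma)$. As in [5], their *prices* are $\pi_i=\psi_i^{-1}(E\psi_i(\Gamma))$. We make the following assumptions.

**H1.** The functions $\varphi_1,\varphi_2:\mathbb R\to\mathbb R$ are concave and strictly increasing.

**H2.** $0\le L\le U\le1$ and $L_T\le\xi\le U_T$.

**H3.** For all paths $\omega,\omega'$ we have $|\xi(\omega)-\xi(\omega')|\le\|\omega-\omega'\|_T$. For $H\in\{L,U\}$ and $s\le t$,
$$|H_t(\omega)-H_t(\omega')|\le\|\omega-\omega'\|_t,\qquad |H_t(\omega)-H_s(\omega)|\le\sqrt{t-s}+\sup_{s\le r\le t}|\omega_r-\omega_s|.$$

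These claims fall within [5, Theorem 4.1]. Assumption **H3** is modelled on the Lipschitz condition of [9], with Brownian scaling in time.

A pair in $\mathcal T_0^2$ is an *$\varepsilon$-NEP* if neither player can improve his expected utility by more than $\varepsilon$ by changing his stopping time.

For perfection we use randomized strategies as in [14]. A *strategy* is a family $(G^t)_{0\le t\le T}$ of adapted, right-continuous, nondecreasing, $[0,1]$-valued processes such that $G^t=0$ before $t$, $G^t_T=1$, and
$$1-G^t_r=(1-G^t_{s-})(1-G^s_r),\qquad t\le s\le r.\tag{2.1}$$
Given a strategy for each player, let $\tau^t,\sigma^t$ be the times with these distribution functions, generated by two independent uniform variables which are independent of $B$. Set
$$V^i_t=E_t\,\psi_i(\Gamma(\tau^t,\sigma^t)).$$

**Definition 2.1.** A pair of strategies is an *$\varepsilon$-perfect equilibrium* if for every $t\in[0,T]$ and $\rho\in\mathcal T_t$, almost surely,
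$$E_t\psi_1(\Gamma(\rho,\sigma^t))\ge V^1_t-\varepsilon,\qquad E_t\psi_2(\Gamma(\tau^t,\rho))\le V^2_t+\varepsilon .$$
Its prices are $\pi_i=\psi_i^{-1}(V^i_0)$.

Only subgames starting at deterministic dates are tested. A lower bound for this notion thus applies to pure strategies, to exact equilibria, and to perfection at all stopping times.

An *algorithm* knows $\varepsilon$, $T$ and the utilities. It learns about the claim by evaluating $L_t(\omega)$, $U_t(\omega)$ or $\xi(\omega)$ at points of its choice. It may be adaptive and randomized, and all other operations are free.

**Definition 2.2.** Let $Q^{\rm sp}(\varepsilon,T)$ be the infimum of the numbers $q$ for which some algorithm does the following. For every claim satisfying **H2** and **H3**, it makes at most $q$ evaluations on average, and with probability at least $2/3$ it returns a number within $\varepsilon$ of the seller's price of some $\varepsilon$-perfect equilibrium. Define $Q^{\rm N}(\varepsilon,T)$ in the same way with $\varepsilon$-NEPs.

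All our results hold, with the same proofs, for the buyer's price. The main one is the following.

**Theorem 2.3.** *Assume **H1**, and that $\psi_1,\psi_2$ are not both affine on $[0,1]$. There are $\varepsilon_0,c,C>0$, depending only on the utilities, such that for all $T\ge4$ and $0<\varepsilon\le\varepsilon_0$,*
$$\exp\big(cT\varepsilon^{-2}\big)\le Q^{\rm sp}(\varepsilon,T)\le\exp\big(CT\varepsilon^{-2}\log^2(T/\varepsilon)\big).$$

Both perfection and risk aversion are needed for the exponential growth in $T$.

**Proposition 2.4.** *Assume **H1** and fix $\varepsilon>0$. There is $C_\varepsilon$, depending only on $\varepsilon$ and the utilities, such that $Q^{\rm N}(\varepsilon,T)\le T^{C_\varepsilon}$ for all $T\ge4$. If $\psi_1,\psi_2$ are both affine on $[0,1]$, such a bound also holds for $Q^{\rm sp}(\varepsilon,T)$.*

We end this section with the form in which Definition 2.1 will be used. For $s\le T$ put
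$$\Pi^i_s(\tau,\sigma)=\psi_i(\Gamma(\tau,\sigma))1_{\{\tau\wedge\sigma<s\}}+V^i_s1_{\{\tau\wedge\sigma\ge s\}}.$$

**Lemma 2.5.** *In an $\varepsilon$-perfect equilibrium, for $t<s$ and any constant $r\in[t,s]$,*
$$V^i_t=E_t\Pi^i_s(\tau^t,\sigma^t),\qquad E_t\Pi^1_s(r,\sigma^t)\ge V^1_t-\varepsilon,\qquad E_t\Pi^2_s(\tau^t,r)\le V^2_t+\varepsilon.$$

*Proof.* The conditional probability of $\{\tau^t\ge s\}$ given $\mathcal F_T$ is $\mathcal F_s$-measurable. By (2.1), given this event and $\mathcal F_T$, the time $\tau^t$ has the law of $\tau^s$. The same holds for $\sigma^t$, and the equality follows.

By Fubini's theorem, Definition 2.1 extends to independently randomized deviations. If $r<s$, use the deviation $r$. If $r=s$, use the deviation $\tau^s$, respectively $\sigma^s$, which we call *waiting until $s$*. ∎

## 3. Construction of the hard claims

Throughout this section the hypotheses of Theorem 2.3 hold and $\eta=10^{-6}$.

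Choose $x_0\in(0,1)$ at which both $\psi_i$ are differentiable. We subtract $x_0$ from all payments, which then range over $[m_-,m_+]=[-x_0,1-x_0]$. After an increasing affine change of each utility, $\psi_i(0)=0$ and $\psi_i'(0)=1$. Since $\psi_1$ is convex and $\psi_2$ is concave,
$$\psi_2(y)\le y\le\psi_1(y).\tag{3.1}$$
An $\varepsilon$-perfect equilibrium for the original utilities is $\varepsilon'$-perfect for the new ones, where $\varepsilon'=C_0\varepsilon$ and $C_0\ge1$ depends only on the utilities.

By hypothesis $\psi_1-\psi_2$ does not vanish identically on $[m_-,m_+]$. Fix $\beta>0$ such that the interior of $J=[m_-+2\beta,m_+-2\beta]$ contains $0$ and a point where $\psi_1>\psi_2$. Fix also
$$K\ge\max\Big\{7,\ \max_i\frac{\psi_i(m_+)-\psi_i(m_-)}\beta\Big\}.$$

We first find a lottery about which the players disagree by a prescribed amount. This is the only place where non-affinity is used. Let $Z$ be standard normal.

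**Lemma 3.1.** *There is $\bar a\in(0,\beta/4]$ such that for each $a\in(0,\bar a]$ we have*
$$|\psi_i(y)-y|\le\eta a\qquad\text{for }|y|\le4a,\tag{3.2}$$
*and there is a $\frac14$-Lipschitz function $\chi:\mathbb R\to J$ such that, for $|y|\le a$,*
$$|E\psi_1(\chi(Z)+y)-(y+2a)|\le\eta a,\qquad|E\psi_2(\chi(Z)+y)-(y-2a)|\le\eta a.\tag{3.3}$$

*Proof.* Let $p$ be the projection onto $J$. For $\lambda\in[0,\frac14]$, the function
$$\mu\mapsto E(\psi_1+\psi_2)(p(\mu+\lambda Z))$$
is continuous and nondecreasing, and its limits at $\pm\infty$ have opposite signs. It is strictly increasing if $\lambda>0$, and vanishes only at $0$ if $\lambda=0$. So it has a unique zero $\mu(\lambda)$, which depends continuously on $\lambda$. Put $\chi_\lambda(z)=p(\mu(\lambda)+\lambda z)$ and
$$d(\lambda)=E\psi_1(\chi_\lambda(Z))=-E\psi_2(\chi_\lambda(Z))=\tfrac12E(\psi_1-\psi_2)(\chi_\lambda(Z)).$$
Then $d$ is continuous and $d(0)=0$. For $\lambda>0$ the law of $\chi_\lambda(Z)$ has support $J$, so $d(\lambda)>0$.

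For $2a\le d(\frac14)$, take $\chi=\chi_\lambda$ with the least $\lambda$ such that $d(\lambda)=2a$. As $a\to0$ we have $\lambda\to0$, hence $\chi(Z)\to0$. Denote right derivatives by $\psi_i'$. The left sides of (3.2) and (3.3) are at most
$$4a\sup_{|y|\le4a}|\psi_i'(y)-1|\qquad\text{and}\qquad a\,E\sup_{|y|\le a}|\psi_i'(\chi(Z)+y)-1|\tag{3.4}$$
respectively. Both are $o(a)$, because $\psi_i'$ is locally bounded and continuous at $0$. ∎

Now let $\varepsilon$ be so small that $a:=K\varepsilon'/\eta\le\bar a$. Put $h=(6a/\eta)^2$, and let $n\ge1$ satisfy $(2n+1)h\le T-3$. Define
$$t_k=2kh,\quad s_k=t_k+h\quad(0\le k\le n),\qquad Z_k=\frac{B_{t_k}-B_{s_{k-1}}}{\sqrt h}\quad(1\le k\le n).$$
The intervals $[t_k,s_k]$ are the exercise periods. Between them the players observe the increments $Z_k$.

Cut $(0,\infty)$ at two points into open intervals $I_1,I_2,I_3$, each of Gaussian measure $\frac16$. Put
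$$g(z)=1\wedge\eta^{-1}\operatorname{dist}\big(z,\mathbb R\setminus(I_1\cup I_2\cup I_3)\big),\qquad f_0=1,\qquad f_k=\min_{1\le j\le k}g(Z_j).$$
The set $\{0<g<1\}$ has length $5\eta$, so
$$P(0<g(Z)<1)\le2\eta.\tag{3.5}$$
On $\{f_k>0\}$ let $W_k\in\{1,2,3\}^k$ be the word listing the intervals which contain $Z_1,\dots,Z_k$.

Let $a_k=a$ for $k<n$, and $a_n=2a$. Define
$$\ell_r=\begin{cases}4a-(4a-a_k)f_k\Big(1-\Big|\dfrac{2(r-t_k)}h-1\Big|\Big),&r\in[t_k,s_k],\ 0\le k\le n,\\[2mm]4a+\tfrac12(r-s_n)^+,&\text{otherwise.}\end{cases}$$
Thus on $\{f_k=1\}$ the process $\ell$ falls from $4a$ to $a_k$ at the middle of the $k$-th period, and then returns. To each *input* $x:\{1,2,3\}^n\to\{-1,1\}$ we attach the claim
$$U=\ell\wedge m_+,\qquad L=(-\ell)\vee m_-,\qquad\xi=\chi(B_T-B_{T-1})+\zeta,\qquad\zeta=\tfrac a2f_n\,x(W_n),\tag{3.6}$$
where $\zeta=0$ on $\{f_n=0\}$. Only $\xi$ depends on the input.

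**Lemma 3.2.** *The claim (3.6), shifted back by $x_0$, satisfies **H2** and **H3**.*

*Proof.* On $[T-1,T]$ we have $\ell\ge1$, so $L=m_-$ and $U=m_+$. Moreover $m_-+\beta\le\xi\le m_+-\beta$. This gives **H2**.

The functional $f_k$ is Lipschitz for $\|\cdot\|_{t_k}$ with constant $2/(\eta\sqrt h)=1/(3a)$. Hence $L_r$ and $U_r$ are $1$-Lipschitz. On a segment joining two paths with different words, $f_n$ vanishes somewhere. So $\zeta$ is $\frac16$-Lipschitz and $\xi$ is $(\frac12+\frac16)$-Lipschitz.

Along a fixed path, consider a time interval of length $u$. If it lies in $[0,s_n]$, then $L$ and $U$ change by at most $\min(3a,6au/h)\le\eta\sqrt u$. If it lies in $[s_n,T]$, they change by at most $\min(1,u/2)\le\sqrt{u/2}$. Since $\eta+2^{-1/2}<1$, **H3** follows. ∎

Fix an input and any $\varepsilon'$-perfect equilibrium of its claim. When dates $t<s$ are given, we write $\tau=\tau^t$, $\sigma=\sigma^t$ and
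$$\Omega_1=\{\tau<\sigma,\ \tau<s\},\qquad\Omega_2=\{\sigma\le\tau,\ \sigma<s\},\qquad\Omega_0=\{\tau\wedge\sigma\ge s\}.$$
The next lemma treats intervals on which stopping is unattractive to both players.

**Lemma 3.3.** *Let $t<s\le T$ and $A\in\mathcal F_t$, and let $M^i_r=E_rV^i_s$ be taken continuous. Suppose that on $A$, for all $r\in[t,s)$,*
$$\begin{aligned}0&\le\psi_2(U_r)-M^2_r\le K\big(\psi_1(U_r)-M^1_r\big),\\0&\le M^1_r-\psi_1(L_r)\le K\big(M^2_r-\psi_2(L_r)\big).\end{aligned}\tag{3.7}$$
*Then $|V^i_t-M^i_t|\le\eta a$ on $A$. Moreover, (3.7) holds whenever $\ell_r\ge4a$ and $|M^1_r|,|M^2_r|\le3a$.*

*Proof.* By Lemma 2.5 and optional stopping, $V^i_t-M^i_t=p_i-q_i$, where
$$p_i=E_t\big[(\psi_i(U_\tau)-M^i_\tau)1_{\Omega_1}\big],\qquad q_i=E_t\big[(M^i_\sigma-\psi_i(L_\sigma))1_{\Omega_2}\big].$$
On $A$ we have $0\le p_2\le Kp_1$ and $0\le q_1\le Kq_2$. If the seller waits until $s$, his cost is
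$$M^1_t-E_t\big[(M^1_\sigma-\psi_1(L_\sigma))1_{\{\sigma<s\}}\big]\le M^1_t-q_1=V^1_t-p_1.$$
Hence $p_1\le\varepsilon'$. In the same way $q_2\le\varepsilon'$. So all four numbers lie in $[0,K\varepsilon']=[0,\eta a]$, which proves the first assertion.

Under the conditions of the last assertion, $U_r\ge4a$. By (3.1) and (3.2), $\psi_1(U_r)-M^1_r\ge a$ and
$$0\le\psi_2(U_r)-M^2_r\le\psi_1(U_r)-M^1_r+6a\le7\big(\psi_1(U_r)-M^1_r\big).$$
The second line of (3.7) follows symmetrically from $L_r\le-4a$. ∎

**Lemma 3.4.** *The following hold almost surely.*

(i) $|V^1_{s_n}-(\zeta+2a)|\le2\eta a$ *and* $|V^2_{s_n}-(\zeta-2a)|\le2\eta a$.

(ii) *On* $\{f_k=0\}$, $\ |V^1_{t_k}-2a|\le2\eta a$ *and* $|V^2_{t_k}+2a|\le2\eta a$.

(iii) *For each* $t\le s_n$, $\ |V^1_t|,|V^2_t|\le3a$.

*Proof.* We apply Lemma 3.3 with $s=T$, so that $M^i_r=E_r\psi_i(\xi)$. For (i), take $t=s_n$ and let $A$ be the whole space. For (ii), take $t=t_k$ and $A=\{f_k=0\}$, on which $\zeta$ and all later $f_j$ vanish.

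In both cases $\ell_r\ge4a$ on $A$ for $r\ge t$. For $t\le r\le T-1$, (3.3) shows that $M^1_r$ and $M^2_r$ are within $\eta a$ of $\zeta+2a$ and $\zeta-2a$ on $A$. They are therefore bounded by $3a$, and (3.7) holds.

For $r\ge T-1$ we have $U_r=m_+$, $L_r=m_-$ and $\psi_i(m_-+\beta)\le M^i_r\le\psi_i(m_+-\beta)$. The slope of $\psi_1$ is at least $1$ on $[0,\infty)$, and that of $\psi_2$ is at least $1$ on $(-\infty,0]$. So the right sides of (3.7) are at least $K\beta$, while the middle terms lie in $[0,K\beta]$. This proves (i) and (ii).

Since $L<0$, (i) shows that the seller's cost is at most $(\frac52+2\eta)a$ if he waits until $s_n$. As $\varepsilon'\le\eta a$, we get $V^1_t\le3a$. Similarly $V^2_t\ge-3a$. Finally $V^2_t\le V^1_t$ by (3.1), and (iii) follows. ∎

The amplification takes place in the next lemma.

**Lemma 3.5.** *Let $0\le k\le n$, $b\in\{-1,1\}$, and let $A\in\mathcal F_{t_k}$ be contained in $\{f_k=1\}$. Suppose that on $A$*
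$$b\,(V^1_{s_k}-a_k)\ge\frac a{10},\qquad b\,(V^2_{s_k}+a_k)\ge\frac a{10}.\tag{3.8}$$
*Then $|V^i_{t_k}-b\,a_k|\le a/100$ on $A$, for $i=1,2$.*

*Proof.* Let $b=1$, $t=t_k$, $s=s_k$ and $\Pi^i=\Pi^i_s(\tau,\sigma)$. We work on $A$, where $a_k\le U=-L\le4a$ throughout $[t,s]$.

Suppose the buyer waits until $s$. Outside $\Omega_2$ nothing changes. On $\Omega_2$ he gives up $\psi_2(L_\sigma)\le-a_k$, and receives instead either $\psi_2(U_\tau)\ge0$ or $V^2_s\ge-a_k+a/10$. By Lemma 2.5,
$$P(\Omega_2|\mathcal F_t)\le10\varepsilon'/a\le10\eta.$$

The seller may cancel at $t+h/2$, and he then pays at most $a_k$. Hence
$$E_t\Pi^1=V^1_t\le\psi_1(a_k)+\varepsilon'\le a_k+2\eta a.$$
On the other hand, $\Pi^1-a_k$ is at least $0$ on $\Omega_1$, at least $a/10$ on $\Omega_0$, and at least $-6a$ on $\Omega_2$. Therefore
$$E_t|\Pi^1-a_k|=E_t(\Pi^1-a_k)+2E_t(\Pi^1-a_k)^-\le122\eta a,$$
and consequently $P(\Omega_0|\mathcal F_t)\le1220\eta$.

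By (3.2), $|\Pi^1-\Pi^2|\le2\eta a$ outside $\Omega_0$. By Lemma 3.4(iii), $|\Pi^1-\Pi^2|\le6a$ on $\Omega_0$. Thus, for both $i$,
$$E_t|\Pi^i-a_k|\le(122+2+7320)\eta a<a/100.$$

For $b=-1$, exchange the players and reverse all signs. This changes only the priority at a simultaneous stop. The estimates above hold for either priority, with $\Omega_i$ the event that player $i$ ends the game before $s$. ∎

Extend $x$ to words $w$ of length less than $n$ by majority:
$$x(w)=\operatorname{sign}\big(x(w1)+x(w2)+x(w3)\big).$$
For a word $w$ of length $k$ put $A_w=\{f_k=1,\ W_k=w\}$.

**Lemma 3.6.** *For every word $w$ of length $k\le n$ and $i=1,2$, we have $|V^i_{t_k}-a_kx(w)|\le a/100$ on $A_w$. In particular, both prices satisfy*
$$x(\emptyset)\,\pi_i>a/2.\tag{3.9}$$

*Proof.* We use backward induction on $k$. For $k=n$, Lemma 3.4(i) gives (3.8) with $b=x(w)$, and Lemma 3.5 applies.

Let $k<n$. On $[s_k,t_{k+1}]$ we have $\ell=4a$. Lemmas 3.3 and 3.4(iii) give
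$$|V^i_{s_k}-E_{s_k}V^i_{t_{k+1}}|\le\eta a.$$
On $A_w$ we have $f_{k+1}=g(Z_{k+1})$. There we compare $V^1_{t_{k+1}}$ and $V^2_{t_{k+1}}$ with
$$\pm2a\,1_{\{Z_{k+1}\le0\}}+a_{k+1}\sum_{j=1}^3x(wj)1_{\{Z_{k+1}\in I_j\}},$$
using the upper sign for the seller. Where $g(Z_{k+1})\in\{0,1\}$, the difference is almost surely at most $a/100$, by Lemma 3.4(ii) and the induction hypothesis. Elsewhere it is at most $5a$.

The variable $Z_{k+1}$ is independent of $\mathcal F_{s_k}$. By (3.5), on $A_w$ both $V^1_{s_k}-a$ and $V^2_{s_k}+a$ are therefore within $a/100+11\eta a<a/15$ of
$$\frac{a_{k+1}}6\sum_{j=1}^3x(wj).$$
This number has sign $x(w)$ and modulus at least $a/6$. Since $\frac16-\frac1{15}=\frac1{10}$, (3.8) holds with $b=x(w)$, and Lemma 3.5 completes the induction.

For the empty word we obtain $x(\emptyset)V^i_0\ge0.99a$. Together with (3.2) this yields (3.9). ∎

Note that the error does not grow with $n$, because each period resets it. The use of majorities to restore a signal goes back to von Neumann [16]. The last step is the standard sensitivity argument for randomized decision trees; see [13].

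*Proof of the lower bound in Theorem 2.3.* Since $\varepsilon<a/2$, (3.9) shows that any correct answer for the claim (3.6) has the sign of $x(\emptyset)$.

Let $x^*$ be the input which equals $1$ on words containing the letter $3$, and $-1$ on $\{1,2\}^n$. Then $x^*(\emptyset)=-1$. For $w\in\{1,2\}^n$, let $x^w$ be obtained from $x^*$ by changing the single value at $w$. This reverses the majority at every prefix of $w$, so $x^w(\emptyset)=1$.

Run an algorithm on the claims of $x^*$ and $x^w$ with the same random seed. The two runs coincide unless the first evaluates $\xi$ at a point of
$$\{f_n>0,\ W_n=w\}.$$
The answer is positive with probability at most $\frac13$ in the first run and at least $\frac23$ in the second. Hence the first run visits this set with probability at least $\frac13$. The $2^n$ sets are disjoint, so
$$Q^{\rm sp}(\varepsilon,T)\ge2^n/3.$$
For small $\varepsilon$ we may take $n\ge T/(16h)$, and $h=36K^2C_0^2\eta^{-4}\varepsilon^2$. The bound follows. ∎

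Giving the algorithm a formula for the payoffs does not remove the difficulty.

**Corollary 3.7.** *Under the hypotheses of Theorem 2.3, fix a sufficiently small $\varepsilon>0$. Consider claims satisfying **H2** and **H3** whose payoffs are computed from the date and finitely many increments of $B$ by a given circuit. The circuit may use arithmetic operations, comparisons, and a fixed finite set of real constants. Approximating within $\varepsilon$ the price of some $\varepsilon$-perfect equilibrium of such a claim is PSPACE-hard.*

*Proof.* Take a quantified Boolean formula with $n$ variables, and identify $\{1,2\}$ with the two truth values. For $w\in\{1,2\}^n$, put $x(w)=1$ if $w$ satisfies the quantifier-free part, and $x(w)=-1$ otherwise. If the first letter $3$ of $w$ is in position $k$, put $x(w)=1$ if the $k$-th quantifier is existential, and $x(w)=-1$ otherwise.

Each majority at a word without the letter $3$ is then the corresponding disjunction or conjunction. So $x(\emptyset)$ is the truth value of the formula. With $T=4+(2n+1)h$, a circuit for (3.6) can be written in polynomial time. We conclude by (3.9) and the PSPACE-completeness of deciding quantified Boolean formulas [15]. ∎

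**Remark 3.8.** For every input, $(\tau,\sigma)=(h/2,T)$ and $(T,h/2)$ are exact NEPs of (3.6), with prices $a$ and $-a$. Consider the first pair. The buyer can only lose by exercising. A deviating seller pays at least $a$ if he cancels before $T-1$. Otherwise he pays at least $\xi$, and $E_{T-1}\psi_1(\xi)\ge(\frac32-\eta)a\ge\psi_1(a)$. The second pair is symmetric. So both candidate prices are known in advance, and the whole cost lies in deciding which of them is credible.

**Remark 3.9.** The claims of $x^*$ and $x^w$ differ only on an event of probability $6^{-n}$, yet their $\varepsilon$-perfect prices differ by more than $a$. The proof thus uses the equilibrium conditions in very unlikely subgames. We claim nothing about notions of perfection which discard a set of paths of fixed positive probability.

**Remark 3.10.** The proofs use only $h\ge(6a/\eta)^2$. For small $a$, the choice $h=6a$ makes $L$ and $U$ $1$-Lipschitz in time. For that smaller class of claims we obtain the lower bound $\exp(cT/\varepsilon)$.

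## 4. Upper bounds

In this section only **H1**–**H3** are assumed. The letter $C$ denotes constants depending only on the utilities. Note that $\psi_i$ is bi-Lipschitz on $[0,1]$.

Let $0<\delta<1$, $N=\lceil16T\delta^{-2}\log(T/\delta)\rceil$ and $\Delta=T/N$. The *grid* consists of the multiples of $\Delta$. Call a step of the grid *regular* if $B$ stays within $\delta$ of its value at the start of the step. The probability that some step is irregular is at most $2N\exp(-\delta^2/(2\Delta))\le\delta$.

Truncate each increment of $B$ to $[-\delta,\delta]$ and round it to the nearest multiple of $\delta/N$. The resulting letters are independent, with a known law on $2N+1$ values. Their words form a tree of depth $N$ with at most $(2N+1)^{N+1}$ nodes.

At each node, evaluate the claim on the polygonal path having these increments. This defines a game on the tree, with payoffs $\hat L,\hat U,\hat\xi$ and payment $\hat\Gamma$. If all steps are regular, the polygonal path is within $3\delta$ of $B$. In that case **H3** gives
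$$|\Gamma(\tau,\sigma)-\hat\Gamma(\tau,\sigma)|\le3\delta\qquad\text{for all grid-valued }\tau,\sigma.\tag{4.1}$$
Future letters are independent of the Brownian past. So a best reply on the tree remains one among all grid-valued stopping times.

**Lemma 4.1.** *Against a grid-valued stopping time, a player loses at most $C\delta$, conditionally on $\mathcal F_t$, by rounding $\rho\in\mathcal T_t$ up to the first grid date $\bar\rho\ge\rho$.*

*Proof.* The payment changes only if this player ends the game at $\rho<T$. A seller then pays at most $U_{\bar\rho}$ instead of $U_\rho$, and a buyer receives at least $L_{\bar\rho}$ instead of $L_\rho$. By **H3** and the strong Markov property, the expected absolute difference between these amounts is at most $3\sqrt\Delta\le3\delta$. ∎

*Proof of the upper bound in Theorem 2.3.* We use backward induction on the grid, as in [10]. At each date, the buyer exercises if this is strictly better for him than the continuation value. If he does not, the seller cancels when that is strictly better for him than the continuation value. Since $L\le U$, this is an equilibrium from every grid date.

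Let the players follow this rule for the tree game as long as all completed steps are regular. After an irregular step, let them follow this rule for the true claim restricted to the grid. At a date outside the grid they wait for the next grid date. These are pure strategies satisfying (2.1).

After an irregular step, no grid-valued deviation is profitable. Now start from a grid date before which all steps were regular. With conditional probability at least $1-\delta$, all later steps are regular too. On that event both strategies agree with those of the tree, and (4.1) holds. Hence a grid-valued deviation gains at most $C\delta$.

By Lemma 4.1 the pair is $C\delta$-perfect. Its prices are within $C\delta$ of those of the tree game, which require at most $2(2N+1)^{N+1}$ evaluations. It remains to take $\delta=\varepsilon/C$. ∎

In particular, $\varepsilon$-perfect equilibria exist for every $\varepsilon>0$, so the lower bound is not due to non-existence.

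Proposition 2.4 is assembled from known tools. The first is the following consequence of [2, Corollary 2]. Consider an optimal stopping problem with rewards in $[0,2]$, on a tree of depth at most $N$ with known transition probabilities. Its value can be estimated within $\theta$, with probability at least $1-p$, by reading at most $(N+\log(1/p))^{C_\theta}$ rewards. We combine this with a form of strategy iteration [6]. Write $\mathcal Av$ for the mean of a function $v$ over the children of a node.

**Lemma 4.2.** *Let $X\le Y$ be $[0,2]$-valued functions on our tree which agree at the leaves. Let $v=X$ at the leaves and $v=Y\wedge(X\vee\mathcal Av)$ elsewhere. For $0<\theta<1$ there is a random function $\hat v$ such that $\max|\hat v-v|\le7\theta$ with probability at least $0.99$. Each value of $\hat v$ can be computed from $N^{C_\theta}$ values of $X$ and $Y$.*

*Proof.* For a set $R$ of nodes, let $u^R=Y$ on $R$ and at the leaves, and $u^R=X\vee\mathcal Au^R$ elsewhere. For a set $S$, let $l^S=X$ on $S$ and at the leaves, and $l^S=Y\wedge\mathcal Al^S$ elsewhere. These are values of optimal stopping problems. Backward induction gives $l^S\le v\le u^R$, and also
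$$\begin{aligned}u^{R'}&\le u^R+3\theta&&\text{if }R\subset R'\subset\{v\ge Y-3\theta\},\\l^{S'}&\ge l^S-3\theta&&\text{if }S\subset S'\subset\{v\le X+3\theta\}.\end{aligned}\tag{4.2}$$

Start with $R_0=S_{-1}=\emptyset$. Let $u_k=u^{R_k}$ and $l_k=l^{S_k}$, where
$$S_k=S_{k-1}\cup\{\hat u_k\le X+2\theta\},\qquad R_{k+1}=R_k\cup\{\hat l_k\ge Y-2\theta\}.$$
Here $\hat u_k,\hat l_k$ are estimates of $u_k,l_k$, assumed for the moment to be within $\theta$ at every node. Then (4.2) applies. For $j\ge k$ it gives $u_j\le X+6\theta$ on $S_k$, and $l_j\ge Y-6\theta$ on $R_{k+1}$. Moreover $u_k>X+\theta$ outside $S_k$, and $l_k<Y-\theta$ outside $R_{k+1}$.

It follows that $u_{k+1}-l_k\le6\theta$ on $S_k\cup R_{k+1}$, a set which contains the leaves. At any other node $l_k=\mathcal Al_k$, and either $u_{k+1}=\mathcal Au_{k+1}$ or $u_{k+1}=X<u_k-\theta$. Backward induction gives
$$\max(u_{k+1}-l_k)\le6\theta\vee\big(\max(u_k-l_k)-\theta\big).$$
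The symmetric argument gives
$$\max(u_{k+1}-l_{k+1})\le6\theta\vee\big(\max(u_{k+1}-l_k)-\theta\big).$$
So $u_m-l_m\le6\theta$ for $m=\lceil1/\theta\rceil$, and we take $\hat v=\hat u_m$.

To produce the estimates, fix an independent random seed for each of these stopping problems and each node, and apply the result quoted above. A union bound makes all of them accurate with probability at least $0.99$, using $\log(1/p)\le C_\theta N\log N$. An estimate is computed only when it is needed. Reading one reward requires at most $N+1$ membership tests in $R_k$ or $S_k$. So each estimate calls $N^{C_\theta}$ earlier estimates, and the depth of this recursion depends only on $\theta$. ∎

*Proof of Proposition 2.4.* We use the classical construction of an equilibrium from two zero-sum games; see [11], and [12] for deterministic timing games. On the tree put
$$X^1=-\psi_1(\hat U),\quad Y^1=-\psi_1(\hat L),\quad X^2=\psi_2(\hat L),\quad Y^2=\psi_2(\hat U),$$
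with $\hat\xi$ in place of $\hat L$ and $\hat U$ at the leaves. Rescale each player's payoffs to $[0,1]$. Player $i$ now maximizes, and receives $X^i$ if he stops and $Y^i\ge X^i$ if the other does.

Apply Lemma 4.2 with $\theta=\delta/28$ to $X^i$ and to the function equal to $Y^i+\delta$ outside the leaves and to $Y^i$ at the leaves. Call the results $v^i,\hat v^i$. Let $D_i$ consist of the leaves and the nodes where $\hat v^i\le X^i+7\theta$. With probability at least $0.98$, for both $i$,
$$\{v^i=X^i\}\subset D_i\subset\{v^i\le X^i+\delta/2\}.$$

Let $\rho$ be the first entry into $D_1\cup D_2$. Designate the buyer if the node reached is in $D_2$, and the seller otherwise. The designated player $i$ stops at $\rho$. The other stops at the first time $\rho'\ge\rho$ at which $v^i=Y^i+\delta$ or a leaf is reached. Thus $\rho'>\rho$ unless the node at $\rho$ is a leaf.

Each player $i$ receives at least $v^i_\rho-\delta$, and $v^i\ge X^i$ is a submartingale until $\rho$. So stopping before $\rho$ gains at most $\delta$. From $\rho$ on, a player who is not designated gains nothing. If $i$ is designated, then $v^i$ is a supermartingale on $[\rho,\rho']$ which dominates his payoff, so again he gains at most $\delta$.

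By (4.1) and Lemma 4.1, this pair is a $C\delta$-NEP of the original game. To estimate its price within $C\delta$, it suffices to simulate the payment at $\rho$ on $C\delta^{-2}$ paths. Each path uses at most $N+1$ values of each $\hat v^i$. Taking $\delta$ to be a small multiple of $\varepsilon\wedge1$ gives the first assertion.

If both $\psi_i$ are affine, the price is $E\Gamma$. Let $(\tau,\sigma)$ and $(\tau',\sigma')$ be two $\delta$-NEPs. Then
$$E\Gamma(\tau,\sigma)\le E\Gamma(\tau',\sigma)+C\delta\le E\Gamma(\tau',\sigma')+2C\delta,$$
and the two pairs may be exchanged. Hence the price just computed is within $C\delta$ of the price of the $C\delta$-perfect equilibrium constructed earlier. ∎

## 5. Application to exponential utilities

Theorem 2.3 and Proposition 2.4 show that the risk-neutral case is exceptional. We now locate the transition when risk aversion is small. Let
$$\varphi_1(x)=\varphi_2(x)=\frac{1-e^{-\gamma x}}\gamma,\qquad\gamma>0.$$

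**Theorem 5.1.** *There are absolute constants $\gamma_0,c>0$ such that the following hold for $0<\gamma\le\gamma_0$ and $T\ge4$.*

(i) *If $0<\varepsilon\le c\gamma$, then $Q^{\rm sp}(\varepsilon,T)\ge\exp(cT\varepsilon^{-2})$.*

(ii) *If $\varepsilon\ge4\gamma$, then $Q^{\rm sp}(\varepsilon,T)\le T^{C_\varepsilon}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Take $\gamma_0=\eta/8$.

(i) We follow the constants through Section 3. With $x_0=\frac12$, the normalized functions are $\psi_1(y)=(e^{\gamma y}-1)/\gamma$ and $\psi_2(y)=(1-e^{-\gamma y})/\gamma$. We may take $C_0=2$, $\beta=\frac18$, $J=[-\frac14,\frac14]$ and $K=16$.

On $[-\frac12,\frac12]$ we have $|\psi_i'-1|\le\gamma\le\eta/8$. By (3.4), Lemma 3.1 therefore holds for any $\bar a\le\beta/4$ with $2\bar a\le d(\frac14)$. Now $\psi_1(y)-\psi_2(y)\ge\gamma y^2$. Also, for every $\mu$,
$$P\big(|\mu+Z/4|\ge\tfrac14\big)\ge P(|Z|\ge1)>0.3 .$$
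Hence $d(\frac14)\ge0.3\gamma/32$, and we may take $\bar a=\gamma/250$. The condition $a\le\bar a$ becomes $\varepsilon\le c\gamma$, and all other constants in the proof of the lower bound are absolute.

(ii) For the original utilities, $|\psi_i(y)-y|\le\gamma$ on $[0,1]$. So an $(\varepsilon/2)$-perfect equilibrium of the risk-neutral game is $(\varepsilon/2+2\gamma)$-perfect for the exponential utilities, and its prices move by at most $2\gamma$. Since $2\gamma\le\varepsilon/2$, it suffices to apply the last assertion of Proposition 2.4 to the risk-neutral game with accuracy $\varepsilon/2$. ∎

Thus, up to a constant factor in $\varepsilon$, a subgame perfect price can be computed at polynomial cost only at accuracies for which risk aversion can be ignored.
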